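# Penalized control of Allen–Cahn variational inequalities: C-stationary limits, and M-stationary limits for bounded Morse index and targets strictly between the obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smooth penalization of the distributed control problem for the double obstacle Allen–Cahn equation, without control constraints. In every dimension and for square integrable targets, stationary controls of the penalized problems converge strongly along subsequences, and all limits are C-stationary. Suppose in addition that the domain is smooth and that the targets have supremum norm less than one. Then every limit of stationary points with bounded Morse index, in particular every limit of local minimizers, is M-stationary and satisfies strict complementarity almost everywhere. Examples show that M-stationarity can fail without a second-order hypothesis, and that limits of strict local minimizers need not be Bouligand stationary.

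**Key words.** Allen–Cahn variational inequality, MPEC, penalization, C-stationarity, M-stationarity, Morse index.

**AMS subject classification.** 35K86, 35R35, 49K20, 60H30, 90C33

## 1 Introduction

An interface driven by its mean curvature and by a control $u$ can be approximated by a phase field $y$ with values in $[-1,1]$. For the double obstacle potential and interface thickness $\varepsilon$, the phase field solves
$$\varepsilon\partial_ty-\varepsilon\Delta y-\tfrac1\varepsilon y+\tfrac1\varepsilon(\mu^\oplus-\mu^\ominus)=u,$$
where $\mu^\oplus$ and $\mu^\ominus$ are the multipliers of the constraints $y\le1$ and $y\ge-1$. The map $u\mapsto y$ is not differentiable. One therefore usually replaces the constraints by a penalty with a small parameter $\sigma$ and computes stationary points of the resulting smooth control problem. We ask which optimality conditions hold at the limits of such points as $\sigma\searrow0$.

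Passing to the variables $t/\varepsilon^2$, $x/\varepsilon$ and the control $\varepsilon u$ removes $\varepsilon$ from the equation and only rescales the weights in the cost functional. We thus take $\varepsilon=1$.

**Notations and general assumptions.** Throughout we assume:

**(H)** $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain that is convex or of class $C^{1,1}$. The numbers $T,\nu_T,\nu_d,\nu_u$ are positive, $y_0\in H^1(\Omega)$ satisfies $|y_0|\le1$, and $y_d\in L^2((0,T)\times\Omega)$, $y_T\in L^2(\Omega)$.

We write $\Omega_T=(0,T)\times\Omega$, $\overline\Omega_T=[0,T]\times\overline\Omega$ and $\Gamma=\partial\Omega$, and $\mathbf n$ is the outer normal. Integrals without a domain are over $\overline\Omega_T$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega_T)$, and with the subscript $\Omega$ to $L^2(\Omega)$. Superscripts $\pm$ on a given function or measure denote its positive and negative parts. Constants $c,C>0$ do not depend on $\sigma$. We use the spaces
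$$\mathcal V=L^2(0,T;H^2(\Omega))\cap L^\infty(0,T;H^1(\Omega))\cap H^1(\Omega_T),$$
$$W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*).$$
The embedding $\mathcal V\subset C([0,T];L^2(\Omega))$ is compact [21].

The Neumann heat semigroup on $\Omega$ is denoted by $P_t$. Its kernel $K_t$ is symmetric and continuous on $(0,\infty)\times\overline\Omega\times\overline\Omega$, and satisfies [12]
$$c\,t^{-d/2}e^{-C|x-x'|^2/t}\le K_t(x,x')\le C\,t^{-d/2}e^{-c|x-x'|^2/t},\qquad 0<t\le T.\tag{1.1}$$

### 1.1 The Allen–Cahn MPEC

Problem $(\mathcal P)$ is to minimize
$$J(y,u)=\frac{\nu_T}2\|y(T)-y_T\|_\Omega^2+\frac{\nu_d}2\|y-y_d\|^2+\frac{\nu_u}2\|u\|^2$$
over $y\in\mathcal V$ and $u,\mu^\oplus,\mu^\ominus\in L^2(\Omega_T)$, subject to
$$\begin{gathered}\partial_ty-\Delta y-y+\mu^\oplus-\mu^\ominus=u,\qquad\partial_{\mathbf n}y=0,\qquad y(0)=y_0,\\ |y|\le1,\qquad\mu^\oplus,\mu^\ominus\ge0,\qquad\mu^\oplus(1-y)=\mu^\ominus(1+y)=0.\end{gathered}\tag{1.2}$$
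This is a mathematical program with equilibrium constraints (MPEC). For such programs one distinguishes weak, C-, M- and strong stationarity, in increasing order of strength; see [13].

Our starting point is Farshbaf-Shaker [9, Theorem 6]. For $d\le3$, and assuming that the penalized controls are bounded, he obtains weak limits that satisfy a system weaker than C-stationarity. The sign condition there concerns only the approximating sequence. The two obstacles receive separate dual multipliers only under an additional bound on the time derivatives of the controls. The slackness condition between the adjoint state and $\mu^\oplus,\mu^\ominus$ is missing [9, Remark 2(b)].

For optimal controls of parabolic obstacle problems, necessary conditions were derived by approximation in [3, 15, 8]. Measure multipliers and the slackness condition go back to Barbu [3]. Christof [6] proved directional differentiability and a strong stationarity system for one obstacle. Blomeyer and Christof [4] recently proved directional differentiability for two obstacles. These results do not describe the limits of arbitrary stationary points or local minimizers of the penalized problems, which need not be optimal.

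In the elliptic case, smoothing leads to forms of C-stationarity [14, 19]. Alphonse and Wachsmuth [1], building on [18], describe the limits of the linearized penalized equations by capacitary measures. Such measures include the "strange terms" of Cioranescu and Murat [7], which stand in the way of M-stationarity. Wachsmuth [22] obtains M-stationarity if the regularized adjoint states converge in capacity. In finite dimensions, second-order conditions for the regularized problems are known to improve the limit: see Fukushima and Pang [10], and Scholtes [20], who obtains M-stationarity under a linear independence condition. We know of no counterpart of this second-order result for an elliptic or parabolic obstacle problem.

We prove the following.

1. Under (H) alone, stationary points of the penalized problems are uniformly bounded for small $\sigma$. The controls converge strongly along subsequences, and every limit is C-stationary, with one measure for each obstacle (Theorem 1).
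2. Let $\Gamma$ be smooth and $\|y_d\|_\infty,\|y_T\|_\infty<1$. Then the limit is M-stationary unless every min-max value of the penalized Hessians tends to $-\infty$ (Theorem 2). This is our main result. It covers local minimizers and sequences of bounded Morse index, and it assumes nothing about the free boundary. Under the same hypotheses the biactive set is a Lebesgue null set (Corollary 1). For general bounded targets, these conclusions hold in the region where the targets stay strictly on the inner side of the obstacle concerned.
3. Without the second-order hypothesis M-stationarity can fail, and with it Bouligand stationarity can still fail (Examples 1 and 2).

Section 2 introduces the penalization. Section 3 treats first- and second-order conditions for the penalized problems. Section 4 contains the passage to the limit.

## 2 The variational inequality and its penalization

We use the penalty of [9]. Let $\beta(s)=0$ for $s\le0$, $\beta(s)=s^2/2$ for $0\le s\le1$, and $\beta(s)=s-1/2$ for $s\ge1$. For $0<\sigma<1/4$ put
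$$b_\sigma^\oplus(r)=\beta\Big(\frac{r-1}\sigma\Big),\qquad b_\sigma^\ominus(r)=-b_\sigma^\oplus(-r),\qquad b_\sigma=b_\sigma^\oplus+b_\sigma^\ominus.$$
Then $0\le b_\sigma'\le1/\sigma$. We set $b_\sigma''=\sigma^{-2}$ on $(1,1+\sigma)$, $b_\sigma''=-\sigma^{-2}$ on $(-1-\sigma,-1)$, and $b_\sigma''=0$ elsewhere. The penalized equation is
$$\partial_ty-\Delta y-y+b_\sigma(y)=u,\qquad\partial_{\mathbf n}y=0,\qquad y(0)=y_0.\tag{2.1}$$

**Lemma 1** ([9, Theorem 1, Lemmas 2 and 3]). *For $u\in L^2(\Omega_T)$, problems (1.2) and (2.1) have unique solutions with $y\in\mathcal V$. If the controls $u_\sigma$ are bounded in $L^2(\Omega_T)$, then the solutions $y_\sigma$ of (2.1) are bounded in $\mathcal V$, and $\mu_\sigma^\oplus=b_\sigma^\oplus(y_\sigma)$, $\mu_\sigma^\ominus=-b_\sigma^\ominus(y_\sigma)$ are bounded in $L^2(\Omega_T)$. If $u_\sigma\rightharpoonup u$ as $\sigma\searrow0$, then a subsequence of $(y_\sigma,\mu_\sigma^\oplus,\mu_\sigma^\ominus)$ converges weakly-star to the solution of (1.2).*

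We also need a standard form of Kato's inequality.

**Lemma 2.** *Let $0\le V\in L^\infty(\Omega_T)$ and $f\in L^2(\Omega_T)$. Let $p\in W(0,T)$ solve $-\partial_tp-\Delta p+Vp=f$, $\partial_{\mathbf n}p=0$. Then, for $0\le t<s\le T$,*
$$p^\pm(t)+\int_t^sP_{r-t}(Vp^\pm)(r)\,dr\le P_{s-t}p^\pm(s)+\int_t^sP_{r-t}\big(f^\pm1_{\{\pm p>0\}}\big)(r)\,dr.\tag{2.2}$$

*Proof.* Let $F_j$ be smooth convex functions that vanish on $(-\infty,0]$, with $F_j''$ bounded and $F_j'\nearrow1_{(0,\infty)}$. Test the equation on $(t,s)$ with $F_j'(p(r))P_{r-t}\varphi$, where $0\le\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$. Drop the nonnegative term containing $F_j''$ and let $j\to\infty$. Then do the same for $-p$. $\square$

## 3 The penalized optimal control problem

Problem $(\mathcal P_\sigma)$ is to minimize $J$ subject to (2.1). Local minimality refers to the $L^2(\Omega_T)$ norm of the control.

### 3.1 Stationary points and uniform bounds

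A triple $(y,u,p)\in\mathcal V\times L^2(\Omega_T)\times W(0,T)$ is a *stationary point* of $(\mathcal P_\sigma)$ if (2.1) holds and, with $V=b_\sigma'(y)$,
$$\begin{gathered}-\partial_tp-\Delta p-p+Vp=\nu_d(y-y_d),\qquad\partial_{\mathbf n}p=0,\\ p(T)=\nu_T(y(T)-y_T),\qquad\nu_uu+p=0.\end{gathered}\tag{3.1}$$
This is the system (3.18)–(3.22) of [9], with the sign in the last equation chosen to match the adjoint equation; see (3.4) below.

**Lemma 3.** *There are $\sigma_0>0$ and $C$ such that every stationary point with $\sigma\le\sigma_0$ satisfies*
$$\|y\|_{\mathcal V}+\|b_\sigma(y)\|+\sup_t\|p(t)\|_\Omega+\|\nabla p\|+\int V(p^2+|p|)\le C,\tag{3.2}$$
$$\int|p\,b_\sigma(y)|\le C\sqrt\sigma.\tag{3.3}$$
*If $y_d$ and $y_T$ are bounded, then $y$, $u$, $p$ and $b_\sigma(y)$ are also bounded by $C$ in $L^\infty(\Omega_T)$.*

*Proof.* Let $\Psi_\sigma(r)=\int_0^rb_\sigma$. Testing (2.1) with $y$ gives $\|y\|\le C(1+\|u\|)$. Testing with $b_\sigma(y)$ then gives $\sup_t\int_\Omega\Psi_\sigma(y(t))\le C(1+\|u\|^2)$. Since $2\sigma\Psi_\sigma(r)\ge((|r|-1-\sigma)^+)^2$, we obtain
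$$\sup_t\|y(t)\|_\Omega\le C+C\sqrt\sigma\,\|u\|.$$
The energy estimate for (3.1) therefore reads
$$\sup_t\|p(t)\|_\Omega^2+\|\nabla p\|^2+\int Vp^2\le C+C\sigma\|u\|^2.$$
As $u=-p/\nu_u$, the last term can be absorbed for small $\sigma$. Lemma 1 now bounds $y$ and $b_\sigma(y)$. Integrating (2.2) over $\Omega$, with $f=p+\nu_d(y-y_d)$, bounds $\int V|p|$. This proves (3.2).

The definition of $\beta$ gives $|b_\sigma(y)|\le(\sigma V)^{1/2}(1+|b_\sigma(y)|)$. Hence (3.3) follows from (3.2) and the Cauchy–Schwarz inequality.

Let the targets be bounded. Kato's inequality gives
$$|y(t)|\le e^T\Big(1+\int_0^tP_{t-s}|u(s)|\,ds\Big),$$
$$\sup_t\|p(t)\|_{L^r(\Omega)}\le C\Big(1+\sup_t\|y(t)\|_{L^r(\Omega)}\Big),\qquad2\le r\le\infty.$$
By (1.1), the first estimate turns an $L^r(\Omega)$ bound for $u$, uniform in time, into an $L^{r'}(\Omega)$ bound for $y$ whenever $1/r-1/r'<2/d$. After finitely many steps we find $u\in L^\infty(\Omega_T)$. Comparison with constants in (2.1) now yields
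$$|y|\le1+2\sigma(\|u\|_\infty+2),\qquad|b_\sigma(y)|\le2(\|u\|_\infty+2).$$
Thus $\|u\|_\infty\le C+C\sigma\|u\|_\infty$, and we absorb once more. $\square$

From now on $\sigma\le\sigma_0$.

### 3.2 Second-order conditions

Let the targets be bounded and let $(y,u,p)$ be stationary. For $h\in L^2(\Omega_T)$ let $\zeta_h$ solve
$$\partial_t\zeta-\Delta\zeta-\zeta+V\zeta=h,\qquad\partial_{\mathbf n}\zeta=0,\qquad\zeta(0)=0.$$
The *Hessian* and its *min-max values* are
$$Q(h)=\nu_T\|\zeta_h(T)\|_\Omega^2+\nu_d\|\zeta_h\|^2+\nu_u\|h\|^2-\int p\,b_\sigma''(y)\zeta_h^2,$$
$$e_k(Q)=\inf_{\dim E=k}\ \max_{h\in E,\ \|h\|=1}Q(h).$$
The *Morse index* is the supremum of the dimensions of subspaces on which $Q$ is negative definite. It is less than $k$ exactly when $e_k(Q)\ge0$. Although $b_\sigma''$ has jumps, the usual necessary condition holds.

**Lemma 4.** *For bounded targets, every local minimizer of $(\mathcal P_\sigma)$ is a stationary point with $Q\ge0$.*

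*Proof.* Let $p$ solve the adjoint problem in (3.1). Let $y+\delta$ be the state for $u+\theta h$, $\theta>0$, and put $\rho=b_\sigma(y+\delta)-b_\sigma(y)-V\delta$. Testing the adjoint equation with $\delta$ gives
$$\begin{aligned}J(y+\delta,u+\theta h)-J(y,u)={}&\theta(\nu_uu+p,h)-(p,\rho)\\&+\tfrac12\big(\nu_T\|\delta(T)\|_\Omega^2+\nu_d\|\delta\|^2+\nu_u\theta^2\|h\|^2\big).\end{aligned}\tag{3.4}$$
The quotient $\delta/\theta$ solves the linearized equation with potential $\int_0^1b_\sigma'(y+s\delta)\,ds$, which tends to $V$ boundedly and in measure as $\theta\searrow0$. Hence $\delta/\theta\to\zeta_h$ in $C([0,T];L^2(\Omega))$ and $\|\rho\|=o(\theta)$. Minimality gives $\nu_uu+p=0$, and so $p$ is bounded by Lemma 3.

Since $|\rho|\le\delta^2/(2\sigma^2)$, the quotient $2\rho/\theta^2$ converges in $L^1(\Omega_T)$. Its limit is $b_\sigma''(y)\zeta_h^2$ where $|y|\notin\{1,1+\sigma\}$. Where $y\in\{1,1+\sigma\}$, the limit is nonnegative. On that set (2.1) gives $u=b_\sigma(y)-y<0$ almost everywhere, so $p>0$. Where $-y\in\{1,1+\sigma\}$, both signs are reversed. Dividing (3.4) by $\theta^2/2$, we obtain a nonnegative limit that is at most $Q(h)$. $\square$

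## 4 Optimality conditions for the limit problem

In the limit the dual multipliers are measures, and the adjoint state may jump in time. We must therefore say what it means for a function to vanish on a measure. Extend $\varphi\in L^1(\Omega_T)$ by zero to negative times and define its average over the recent past,
$$\Pi_\tau\varphi(t)=\frac1\tau\int_\tau^{2\tau}P_r\varphi(t-r)\,dr.$$
The operator $\Pi_\tau$ is bounded from $L^1(\Omega_T)$ to $C(\overline\Omega_T)$. For $\varphi\ge0$ and a finite signed measure $m$ on $\overline\Omega_T$ we write
$$\varphi\perp m\qquad\text{if}\qquad\lim_{\tau\searrow0}\int\Pi_\tau\varphi\,d|m|=0.$$
For continuous $\varphi$ this says that $\varphi=0$ holds $|m|$-a.e. in $\{t>0\}$. For $\varphi,m\in L^2(\Omega_T)$ it says that $\varphi m=0$ a.e. In general it also restricts the singular part of $m$.

**Definition 1.** A feasible point of $(\mathcal P)$ is *C-stationary* if there are $p\in L^2(0,T;H^1(\Omega))\cap L^\infty(0,T;L^2(\Omega))$ and finite signed measures $\lambda^\oplus,\lambda^\ominus$ on $\overline\Omega_T$ with the following properties. For all smooth $v$ with $v(0)=0$,
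$$(p,\partial_tv-v)+(\nabla p,\nabla v)+\int v\,d(\lambda^\oplus+\lambda^\ominus)=\nu_d(y-y_d,v)+\nu_T(y(T)-y_T,v(T))_\Omega.\tag{4.1}$$
Moreover,
$$\nu_uu+p=0,\qquad p\mu^\oplus=p\mu^\ominus=0\quad\text{a.e.},\tag{4.2}$$
$$(1-y)\perp\lambda^\oplus,\qquad(1+y)\perp\lambda^\ominus,\tag{4.3}$$
$$p^+\perp(\lambda^l)^-,\qquad p^-\perp(\lambda^l)^+,\qquad l\in\{\oplus,\ominus\}.\tag{4.4}$$
It is *M-stationary* if in addition
$$p^+\perp\lambda^\oplus,\qquad p^-\perp\lambda^\ominus.\tag{4.5}$$

Condition (4.4) is the pointwise sign condition $p\lambda^l\ge0$. Together with (4.5) it gives the alternative known from finite dimensions: at the upper obstacle, either $p\lambda^\oplus=0$ or both factors are negative. At the lower obstacle the signs are reversed.

Let $\sigma_n\searrow0$, and let $(y_n,u_n,p_n)$ be any stationary points of $(\mathcal P_{\sigma_n})$. We write $b_n=b_{\sigma_n}$, $\mu_n^l=\mu_{\sigma_n}^l$, and
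$$V_n=b_n'(y_n),\qquad\lambda_n^l=(b_n^l)'(y_n)p_n,\qquad F_n=\partial_ty_n-\Delta y_n.$$

**Theorem 1.** *Assume (H). Along a subsequence,*

- *$u_n\to u$ and $p_n\to p$ strongly in $L^2(\Omega_T)$ and weakly in $L^2(0,T;H^1(\Omega))$;*
- *$y_n\to y$ weakly-star in $\mathcal V$ and strongly in $C([0,T];L^2(\Omega))$;*
- *$\mu_n^l\to\mu^l$ weakly in $L^2(\Omega_T)$, and $\lambda_n^l\to\lambda^l$ weakly-star as measures on $\overline\Omega_T$, for $l\in\{\oplus,\ominus\}$.*

*Every such limit satisfies (1.2) and (4.1)–(4.4), and so is C-stationary.*

*Proof.* **Step 1: Compactness.** By (3.2), $\lambda_n^l$ is bounded in $L^1(\Omega_T)$, and $\partial_tp_n$ is bounded in $L^1(0,T;H^j(\Omega)^*)$ for integers $j>d/2$. Hence $(p_n)$ is relatively compact in $L^2(\Omega_T)$ by the Aubin–Lions–Simon lemma [21]. With Lemma 1 we obtain the stated convergences, (1.2) and (4.1). By (3.3), $(|p|,\mu^l)=\lim(|p_n|,\mu_n^l)=0$, which gives (4.2).

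We may assume that $p_n\to p$ a.e. and that $V_np_n^\pm\to m_\pm$ weakly-star. Then $(\lambda^l)^\pm\le m_\pm$. Put
$$p(T):=\nu_T(y(T)-y_T),\qquad g_\pm=|p+\nu_d(y-y_d)|\,1_{\{\pm p\ge0\}},\qquad t_\tau=\min(t+2\tau,T),$$
and define
$$I_\tau g(t)=\int_t^{t_\tau}P_{r-t}g(r)\,dr,\qquad E_\pm(t)=P_{t_\tau-t}\,p^\pm(t_\tau),\qquad R_\pm=E_\pm+I_\tau g_\pm.$$
For fixed $\tau$, Lemma 2 and the strong convergences give
$$p_n^\pm+I_\tau(V_np_n^\pm)\le R_\pm+o(1),\tag{4.6}$$
where $o(1)\to0$ in $L^2(\Omega_T)$ as $n\to\infty$. As $\tau\searrow0$, we have $E_\pm\to p^\pm$ and $\tau^{-1}I_\tau g_\pm\to2g_\pm$ in $L^2(\Omega_T)$.

**Step 2: Proof of (4.3).** Let $w_n=1-y_n$. For $r\le t$, Duhamel's formula gives
$$P_rw_n(t-r)\le w_n(t)+\int_0^rP_s|F_n|(t-s)\,ds.$$
We have $w_n<0$ wherever $\lambda_n^\oplus\ne0$. By the symmetry of $P_s$,
$$\int\Pi_\tau w_n\,|\lambda_n^\oplus|\le\big(|F_n|,I_\tau(V_n|p_n|)\big).$$
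Now $F_n$ is bounded in $L^2(\Omega_T)$, and $\Pi_\tau w_n\to\Pi_\tau(1-y)\ge0$ uniformly. Hence (4.6) yields
$$\int\Pi_\tau(1-y)\,d|\lambda^\oplus|\le C\big\|R_++R_--|p|\big\|,$$
which tends to zero with $\tau$. The lower obstacle is treated in the same way.

**Step 3: Proof of (4.4).** By symmetry of the semigroup,
$$\int\Pi_\tau p_n^+\;V_np_n^-\le\tau^{-1}\big(p_n^+,I_\tau(V_np_n^-)\big).$$
Applying (4.6) to both factors, we get $\int\Pi_\tau p^+\,dm_-\le\tau^{-1}(R_+,R_-)$. As $\tau\searrow0$, the terms on the right that contain $I_\tau$ converge to $2(p^+,g_-)+2(g_+,p^-)=0$. The remaining term is
$$\frac1\tau(E_+,E_-)=\int_{2\tau}^T\frac1\tau\big(p^+(s),P_{4\tau}p^-(s)-p^-(s)\big)_\Omega\,ds+\frac1\tau\int_0^{2\tau}\big(p^+(T),P_{2r}p^-(T)\big)_\Omega\,dr.$$
By the spectral theorem, the first integrand is bounded in modulus by $4\|\nabla p^+(s)\|_\Omega\|\nabla p^-(s)\|_\Omega$, and it tends to $-4(\nabla p^+(s),\nabla p^-(s))_\Omega=0$. The second summand tends to $2(p^+(T),p^-(T))_\Omega=0$. Thus $p^+\perp m_-$. Exchanging the signs gives $p^-\perp m_+$. $\square$

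**Remark 1.** Lemma 3 shows that the boundedness hypothesis of [9, Theorem 6] always holds for small $\sigma$. Estimate (3.3) supplies, with a rate, the slackness condition missing there. Arguments of that type are known from [3, 19].

### 4.1 M-stationarity under a second-order condition

In this subsection we assume:

**(A)** $\Gamma$ is of class $C^\infty$, and $y_d$, $y_T$ are bounded.

Neighbourhoods are taken relative to $\overline\Omega_T$. Let $O^\oplus$ be the open set of points $(t_0,x_0)\in(0,T]\times\overline\Omega$ such that $\operatorname{ess\,sup}y_d<1$ on some neighbourhood. If $t_0=T$, we also require $\operatorname{ess\,sup}y_T<1$ near $x_0$. Define $O^\ominus$ in the same way with $-y_d$ and $-y_T$. If $\|y_d\|_\infty,\|y_T\|_\infty<1$, both sets equal $(0,T]\times\overline\Omega$.

Fix a sequence that converges as in Theorem 1. We may assume that $p_n(s)\to p(s)$ in $L^2(\Omega)$ for a.e. $s$. By Lemma 3, $F_n$ is bounded in $L^\infty(\Omega_T)$. By parabolic $L^r$ estimates [16], $y_n$ and $\nabla y_n$ therefore converge uniformly on compact subsets of $(0,T]\times\overline\Omega$.

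Let $\kappa\ge0$ be twice the largest modulus of the principal curvatures of $\Gamma$, with $\kappa=0$ if $d=1$. We introduce two comparison functions:
$$\begin{aligned}-\partial_tq_n-\Delta q_n+V_nq_n&=1,&\quad\partial_{\mathbf n}q_n&=0,&\quad q_n(T)&=1,\\ \partial_tz_n-\Delta z_n+V_nz_n&=1,&\partial_{\mathbf n}z_n&=\kappa z_n,&z_n(0)&=0.\end{aligned}\tag{4.7}$$
They belong to $W^{2,1}_r(\Omega_T)$ for all $r<\infty$. The maximum principle, the energy estimate and integration of the first equation give
$$0\le q_n,z_n\le C,\qquad\|\nabla q_n\|+\|\nabla z_n\|+\int V_nq_n\le C,\tag{4.8}$$
with $C$ independent of the nonnegative potential. The function $\hat p_n=e^tp_n$ solves
$$-\partial_t\hat p_n-\Delta\hat p_n+V_n\hat p_n=f_n:=\nu_de^t(y_n-y_d).$$
Its data are uniformly bounded, so comparison gives
$$|p_n|\le Cq_n.\tag{4.9}$$

For $\xi=(t_0,x_0)$ let $D_r(\xi)=\{(t,x)\in\overline\Omega_T:|t-t_0|<r^2,\ |x-x_0|<r\}$. A *cutoff at $\xi$* is a smooth function $\chi:\overline\Omega_T\to[0,1]$ that satisfies $\partial_{\mathbf n}\chi=0$ and equals $1$ near $\xi$. For small $r$ there is one with compact support in $D_r(\xi)$ and $|\partial_t\chi|+|\Delta\chi|\le C_0r^{-2}$. For $x_0\in\Gamma$ it is built in normal coordinates.

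We first show that the last term of the Hessian has a sign near the relevant points. Let $\Sigma$ be the set of $\xi\in O^\oplus$ such that
$$y(\xi)=1\qquad\text{and}\qquad\lim_{r\searrow0}\operatorname*{ess\,sup}_{D_r(\xi)}p^+>0.$$
The barrier in the next proof is modelled on Caffarelli's proof of directional monotonicity in the obstacle problem [5].

**Lemma 5.** *Every $\xi\in\Sigma$ has a neighbourhood $U_\xi$, with closure in $\{t>0\}$, on which $y_n>0$ and $p_n\ge\eta q_n$ for some $\eta>0$ and all large $n$.*

*Proof.* Write $D_r=D_r(\xi)$ and $\hat p=e^tp$. Since $\xi\in O^\oplus$ and $y(\xi)=1$, there are $\gamma,r_0>0$ such that $y_n>0$ and $f_n\ge2\gamma$ on $D_{r_0}$ for large $n$. If $t_0=T$, we may also assume $\hat p_n(T)\ge2\gamma$ there. If $t_0<T$, we take $t_0+r_0^2<T$.

**Step 1: Decay of the negative part.** We claim that
$$a(r):=\limsup_{n\to\infty}\ \operatorname*{ess\,sup}_{D_r}\hat p_n^-\le Cr^3.\tag{4.10}$$
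Let $r<r_0/2$, $(t,x)\in D_r$ and $t<s\le\min(T,t_0+3r^2)$. Since $f_n^-$ vanishes on $D_{r_0}$, (2.2) and (1.1) give
$$\hat p_n^-(t,x)\le\big(P_{s-t}\hat p_n^-(s)\big)(x)+Ce^{-c/r^2}.\tag{4.11}$$
If $t_0=T$, take $s=T$. Then (4.10) follows because $\hat p_n^-(T)$ vanishes near $x_0$.

Let $t_0<T$, and put $\ell=\lim_{r\searrow0}\operatorname{ess\,sup}_{D_r}\hat p^+>0$. For a.e. $s>t_0$, passing to the limit in (2.2) gives
$$\hat p^+(t,x)\le\big(P_{s-t}\hat p^+(s)\big)(x)+C(s-t)\qquad\text{for a.e. }(t,x)\text{ with }t<s.$$
The right side is continuous at $\xi$, so its value there is at least $\ell$. Let $S_s=\{x:p(s,x)\le0\}$. As $s\searrow t_0$ outside a null set, we obtain
$$\ell\le\big(P_{s-t_0}\hat p^+(s)\big)(x_0)+o(1)\le\ell\big(1-(P_{s-t_0}1_{S_s})(x_0)\big)+o(1).$$
Hence $(P_{s-t_0}1_{S_s})(x_0)\to0$. For each small $r$ choose such a time $s\in(t_0+2r^2,t_0+3r^2)$ at which $p_n(s)\to p(s)$. The lower bound in (1.1) shows that
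$$r^{-d}\,\big|S_s\cap\{|x-x_0|<Lr\}\big|\to0\quad\text{as }r\searrow0,\text{ for every }L.$$

Put $a^*(r)=\sup_{\rho\ge r}\rho^{-3}a(\rho)$, which is finite and nonincreasing in $r$. Then $\hat p^-(s,x)\le a^*(r)(2r+|x-x_0|)^3$ for a.e. $x$. Letting $n\to\infty$ in (4.11), we find
$$a(r)\le Ca^*(r)\,r^{-d}\int_{S_s}(2r+|x-x_0|)^3e^{-c|x-x_0|^2/r^2}dx+Ce^{-c/r^2}.$$
The first term on the right is $o(1)\,a^*(r)r^3$. So $r^{-3}a(r)\le\frac12a^*(r)+C$ for all $r$ below some $r_1$. This implies $a^*(r)\le\max(a^*(r_1),2C)$ and proves (4.10).

**Step 2: A barrier.** With the cutoff $\chi$ for $D_r$, set
$$v=\hat p_n-r^3q_n+\gamma C_0^{-1}r^2(1-\chi).$$
Fix $r$ small and then take $n$ large. In $D_r$ we have $\partial_{\mathbf n}v=0$ and
$$(-\partial_t-\Delta+V_n)v\ge\gamma-r^3\ge0.$$
On $D_r\setminus\operatorname{supp}\chi$, (4.10) gives $v\ge\gamma C_0^{-1}r^2-Cr^3>0$. If $t_0=T$, also $v(T)\ge2\gamma-r^3\ge0$. The maximum principle gives $v\ge0$ in $D_r$. Thus $\hat p_n\ge r^3q_n$ where $\chi=1$. $\square$

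Fix a smooth function $\omega>0$ on $\overline\Omega$ with $\partial_{\mathbf n}\omega=\kappa\omega$. For a cutoff $\chi$ supported in $\{t>0\}$ put
$$\zeta_n=\frac\chi\omega z_n,\qquad h_n=\frac\chi\omega+z_n(\partial_t-\Delta-1)\frac\chi\omega-2\nabla\frac\chi\omega\cdot\nabla z_n.\tag{4.12}$$
Then $\zeta_n$ satisfies the Neumann condition and is the linearized state for the direction $h_n$. By (4.8), $\zeta_n$ is bounded in $L^\infty(\Omega_T)$ and $h_n$ is bounded in $L^2(\Omega_T)$. The second-order condition will be tested with these directions. The next lemma turns the resulting bound into information on $V_n$.

**Lemma 6.** *Let $\xi\in\Sigma$, and suppose that for some open neighbourhood $U_1\subset U_\xi$ of $\xi$*
$$\sup_n\int_{U_1}q_n\,b_n''(y_n)\,z_n^2<\infty.\tag{4.13}$$
*Then $\xi$ has an open neighbourhood $U\subset U_1$ with*
$$\sup_n\int_U|\nabla V_n|\,q_nz_n<\infty,\qquad\int_UV_nq_nz_n\to0.\tag{4.14}$$

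*Proof.* Let $Z_n=\{1<y_n<1+\sigma_n\}$. For large $n$ we have $b_n''(y_n)=\sigma_n^{-2}1_{Z_n}$ on $U_1$.

Multiply $\partial_ty_n-\Delta y_n=F_n$ by $q_n(b_n^\oplus)'(y_n)$ and integrate:
$$\sigma_n^{-2}\int_{Z_n}q_n|\nabla y_n|^2+\int\big(q_n\partial_t\mu_n^\oplus+\nabla q_n\cdot\nabla\mu_n^\oplus\big)=\int F_nq_n(b_n^\oplus)'(y_n).$$
By (4.7), the second integral equals $\int_\Omega\mu_n^\oplus(T)+\int\mu_n^\oplus(1-V_nq_n)$. Since $F_n$ and $\mu_n^\oplus\ge0$ are uniformly bounded, (4.8) gives
$$\sigma_n^{-2}\int_{Z_n}q_n|\nabla y_n|^2\le C.$$
As $\nabla V_n=b_n''(y_n)\nabla y_n$ a.e., this estimate, (4.13) and the Cauchy–Schwarz inequality prove the first assertion, even on $U_1$.

For the second, note that $\nabla y=0$ on $\{y=1,\ t>0\}$, because $y\le1$ and $\partial_{\mathbf n}y=0$. By uniform convergence,
$$\epsilon_n:=\sigma_n+\sup_{Z_n\cap U_1}|\nabla y_n|^2\to0,$$
where the supremum over the empty set is $0$. Take a cutoff $\chi$ at $\xi$ supported in $U_1$, and let $\zeta_n,h_n$ be as in (4.12). Choose a smooth $\Theta:\mathbb R\to[0,1]$ with $\Theta=0$ on $(-\infty,1/2]$ and $\Theta=1$ on $[1,\infty)$, and put $\theta_n=\Theta((y_n-1)/\sigma_n)$. On $U_1$,
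$$\begin{gathered}|(\partial_t-\Delta)\theta_n|+|\nabla\theta_n|^2\le C\epsilon_nb_n''(y_n),\\ \theta_n^2\le2\sigma_nV_n,\qquad(1-\theta_n^2)V_n\le\sigma_nb_n''(y_n).\end{gathered}\tag{4.15}$$

Let $v=\theta_n\zeta_n$ and $\mathcal L=\partial_t-\Delta+V_n$. Using $\theta_n\nabla\zeta_n=\nabla v-\zeta_n\nabla\theta_n$ and Young's inequality, we compute
$$\begin{aligned}\tfrac12\mathcal L(v^2)+\tfrac12V_nv^2+|\nabla v|^2&=v\mathcal Lv\\&\le\theta_n^2\zeta_n(h_n+\zeta_n)+\zeta_n^2\big(|(\partial_t-\Delta)\theta_n|+3|\nabla\theta_n|^2\big)+|\nabla v|^2.\end{aligned}$$
Multiply by $q_n$ and integrate. By (4.7), $\int q_n\mathcal L(v^2)=\|v\|^2+\|v(T)\|_\Omega^2\ge0$. Hence (4.8), (4.13) and (4.15) give
$$\int q_nV_n\theta_n^2\zeta_n^2\le C\|q_n\theta_n\|+C\epsilon_n\le C(\sqrt{\sigma_n}+\epsilon_n).$$
The last inequality in (4.15) gives $\int q_nV_n(1-\theta_n^2)\zeta_n^2\le C\sigma_n$. So $\int_UV_nq_nz_n^2\to0$, where $U$ is the interior of $\{\chi=1\}$. Since $\int V_nq_n\le C$, the Cauchy–Schwarz inequality completes the proof. $\square$

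The following lemma excludes the strange term. Its proof follows $q_n$ along a reflected Brownian path, and shows that in the limit nothing is absorbed before the path reaches the zero set of the limit function.

**Lemma 7.** *Let $U$ be open with closure in $\{t>0\}$, and assume (4.14). Along a subsequence, $q_n\to q$ in $L^2(\Omega_T)$, $V_nq_n\to\vartheta$ weakly-star as measures on $\overline\Omega_T$, and $q\perp\vartheta|_U$.*

*Proof.* **Step 1: Convergence.** The two convergences follow from (4.8) as in Theorem 1, and $\nabla q_n\rightharpoonup\nabla q$ in $L^2(\Omega_T)$. Moreover,
$$\nabla q_n\to\nabla q\quad\text{in }L^1(\Omega_T).\tag{4.16}$$
Indeed, for $t<T-h$,
$$q_n(t)=P_hq_n(t+h)+\int_0^hP_r(1-V_nq_n)(t+r)\,dr.$$
For fixed $h$, the gradient of the first term converges in $L^2$. The gradient of the second has $L^1$ norm at most $C\sqrt h$, by the standard estimate $\|\nabla P_r\|_{L^1\to L^1}\le Cr^{-1/2}$ on smooth domains. The strip $t>T-h$ contributes at most $C\sqrt h$, by (4.8). So $(\nabla q_n)$ is a Cauchy sequence in $L^1$.

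**Step 2: A gradient bound.** Let $G_n,H_n\ge0$ solve
$$(-\partial_t-\Delta+V_n)G_n=1_U|\nabla V_n|q_n,\qquad(-\partial_t-\Delta+V_n)H_n=1_UV_nq_n,$$
with zero terminal values and the boundary conditions $\partial_{\mathbf n}G_n=\kappa G_n$, $\partial_{\mathbf n}H_n=\kappa H_n$. For fixed $n$ the right sides are bounded, so both functions lie in $W^{2,1}_r(\Omega_T)$ for all $r<\infty$. Testing with $z_n$ and using (4.14), we obtain
$$\int G_n\le C,\qquad\int H_n\to0.\tag{4.17}$$
We claim that, for each compact $K\subset U$,
$$|\nabla q_n|\le G_n+C_K\quad\text{on }K.\tag{4.18}$$

First replace $V_n$ by a smooth potential $V\ge0$ that vanishes near $t=T$. Denote the corresponding solutions by $\tilde q$ and $\tilde G$. Then $\tilde q$ is smooth up to the boundary. For $\delta>0$ put $g=(\delta^2+|\nabla\tilde q|^2)^{1/2}-\delta$, so that
$$g\le\frac{|\nabla\tilde q|^2}{g+\delta}\le2g.$$
Differentiating the equation gives $(-\partial_t-\Delta+V)g\le|\nabla V|\tilde q$. Differentiating $\partial_{\mathbf n}\tilde q=0$ tangentially gives $\partial_{\mathbf n}|\nabla\tilde q|^2\le\kappa|\nabla\tilde q|^2$, and hence $\partial_{\mathbf n}g\le\kappa g$.

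Thus $v=(g-\tilde G)^+$ is a weak subsolution of the backward heat equation in $U$, with $\partial_{\mathbf n}v\le\kappa v$ and $v(T)=0$. The local maximum principle [16, Chapter VI] yields
$$\sup_Kv\le C(K,U)\|v\|\le C(K,U)\|\nabla\tilde q\|\le C_K,$$
independently of $V$ and $\delta$. Let $\delta\to0$. Then let $V\to V_n$ in $L^2(0,T;H^1(\Omega))$ with a uniform $L^\infty$ bound, so that $\nabla\tilde q\to\nabla q_n$ and $\tilde G\to G_n$ in $L^2(\Omega_T)$. Applied to a slightly larger compact set, this proves (4.18) almost everywhere near $K$, and so everywhere on $K$ by continuity.

**Step 3: The limit process.** Let $X$ be reflected Brownian motion in $\overline\Omega$ [17],
$$dX_t=\sqrt2\,dB_t-\mathbf n(X_t)\,dL_t,$$
where $L$ is the boundary local time and $X_0$ is uniformly distributed. This process is stationary and reversible, with semigroup $P_t$. Itô's formula extends by approximation to $q_n,G_n,H_n$, since each $X_t$ is uniformly distributed. Put
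$$Y_t^n=q_n(t,X_t),\qquad A_t^n=\int_0^t(V_nq_n)(r,X_r)\,dr,\qquad N_t^n=\sqrt2\int_0^t\nabla q_n(r,X_r)\cdot dB_r.$$
Then
$$Y_t^n=Y_0^n+A_t^n-t+N_t^n.\tag{4.19}$$
In particular $A_T^n$ is bounded in $L^2(\mathbb P)$. Define the continuous martingale $N$ in the same way from $\nabla q$. By the Itô isometry, $N_t^n\rightharpoonup N_t$ in $L^2(\mathbb P)$.

After passing to a subsequence, (4.17) and Fatou's lemma give a set $I\subset(0,T)$ of full measure such that, for $s\in I$,
$$\begin{gathered}q_n(s)\to q(s)\ \text{in }L^2(\Omega),\qquad\vartheta(\{s\}\times\overline\Omega)=0,\\ \int_\Omega H_n(s)\to0,\qquad\liminf_n\int_\Omega G_n(s)<\infty.\end{gathered}$$
Set $q(T)=1$, and $A_t=q(t,X_t)+t-N_t$ for $t\in I\cup\{T\}$. For $s<t$ in this set, (4.19) gives
$$A_t^n-A_s^n\rightharpoonup A_t-A_s\quad\text{in }L^2(\mathbb P).\tag{4.20}$$
So $A_t-A_s$ is nonnegative with mean $\vartheta((s,t]\times\overline\Omega)/|\Omega|$. Consequently $A$ has a nondecreasing right-continuous version on $(0,T]$. The process $Y_t=A_t-t+N_t$ then has left limits, and $Y_t=q(t,X_t)$ almost surely for each $t\in I\cup\{T\}$.

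**Step 4: $A$ does not increase while $Y$ is positive.** Fix a compact $K\subset U$ and $s<t$ in $I\cup\{T\}$. Put $R_r=Y_s-(r-s)+N_r-N_s$ and
$$\mathcal E=\{(r,X_r)\in K\text{ and }R_r>0\text{ for all }r\in[s,t]\}.$$
We claim that $A_t=A_s$ almost surely on $\mathcal E$. To prove this, take a subsequence along which $\int_\Omega G_n(s)$ is bounded, and define
$$M_r^n=\exp\Big(-\int_s^rV_n(r',X_{r'})\,dr'\Big),$$
$$\tau_n=t\wedge\inf\{r\ge s:M_r^n\le\tfrac12\text{ or }(r,X_r)\notin K\}.$$
Apply Itô's formula to $M_r^nG_n(r,X_r)$ and $M_r^nH_n(r,X_r)$. The boundary terms are nonpositive. Hence the first process is a nonnegative supermartingale, and
$$\mathbb E\int_s^{\tau_n}M_r^nV_n(r,X_r)Y_r^n\,dr\le\frac1{|\Omega|}\int_\Omega H_n(s)\to0.\tag{4.21}$$

By the maximal inequality, $\sup_rM_r^nG_n(r,X_r)\le\Lambda$ outside an event of probability at most $C/\Lambda$. Where this bound holds, (4.18) gives $|\nabla q_n(r,X_r)|\le C_K+2\Lambda$ on $[s,\tau_n)$. By (4.16) and dominated convergence,
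$$\int\min\big(|\nabla q_n-\nabla q|,\ C_K+2\Lambda+|\nabla q|\big)^2\to0.$$
Since $\Lambda$ is arbitrary, $\int_s^{\tau_n}|\nabla q_n-\nabla q|^2(r,X_r)\,dr\to0$ in probability. The corresponding stopped stochastic integrals therefore tend to zero uniformly in probability. So (4.19) becomes
$$Y_r^n=R_r+A_r^n-A_s^n+o(1)\quad\text{uniformly on }[s,\tau_n],\text{ in probability}.\tag{4.22}$$

As $A^n$ is nondecreasing, on $\mathcal E$ we obtain
$$\Big(\min_{[s,t]}R-o(1)\Big)(1-M_{\tau_n}^n)\le\int_s^{\tau_n}M_r^nV_n(r,X_r)Y_r^n\,dr.$$
The minimum is positive on $\mathcal E$, so (4.21) shows that $M_{\tau_n}^n\to1$ in probability on $\mathcal E$. On this event, $\tau_n<t$ would force $M_{\tau_n}^n=1/2$. Hence $\mathbb P(\mathcal E\cap\{\tau_n<t\})\to0$, and $A_t^n-A_s^n\le C|\log M_t^n|\to0$ in probability on $\mathcal E$. Now (4.22) gives $Y_t=R_t$ on $\mathcal E$, which is the claim.

Apply the claim to all pairs from a countable dense subset of $I$ together with $T$. Suppose that $(t_0,X_{t_0})$ is in the relative interior of $K$ and that $Y_{t_0-}>0$. Since $X$ and $N$ are continuous, $\mathcal E$ occurs for one of these pairs with $t_0\in(s,t]$. The set of such times $t_0$ is thus almost surely $dA$-null. For every continuous $\varphi\ge0$ with compact support in $U$ we conclude that
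$$\int_{(0,T]}\varphi(t,X_t)\,Y_{t-}\,dA_t=0\quad\text{almost surely}.\tag{4.23}$$

**Step 5: Conclusion.** For small $\tau$ consider the bounded continuous process
$$\Xi_t=\varphi(t,X_t)\,\frac1\tau\int_\tau^{2\tau}Y_{t-r}\,dr,$$
taken to be zero where $\varphi(t,X_t)=0$. Reversibility gives $\mathbb E[\Xi_t\mid X_t]=(\varphi\,\Pi_\tau q)(t,X_t)$. Therefore
$$\int\varphi\,\Pi_\tau q\;V_nq_n=|\Omega|\,\mathbb E\int_0^T\Xi_t\,dA_t^n.$$
Replace the integral on the right by Riemann sums with nodes in $I\cup\{T\}$. The error tends to zero with the mesh, uniformly in $n$, because $A_T^n$ is bounded in $L^2(\mathbb P)$. By (4.20) we may therefore pass to the limit:
$$\int\varphi\,\Pi_\tau q\,d\vartheta=|\Omega|\,\mathbb E\int_{(0,T]}\Xi_t\,dA_t.$$
As $\tau\searrow0$, $\Xi_t\to\varphi(t,X_t)Y_{t-}$ boundedly, so the right side tends to zero by (4.23). Since $\Pi_\tau q$ is uniformly bounded, exhausting $U$ by compact sets gives $q\perp\vartheta|_U$. $\square$

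We come to the main result. The disjoint support argument in its proof is a standard way of using an index bound; compare [11]. Let $Q_n$ be the Hessian at $(y_n,u_n,p_n)$.

**Theorem 2.** *Assume (H) and (A). Let stationary points $(y_n,u_n,p_n)$ converge as in Theorem 1, and suppose that*
$$\limsup_{n\to\infty}e_k(Q_n)>-\infty\quad\text{for some }k\in\mathbb N.\tag{4.24}$$
*This holds in particular if the Morse indices are bounded, or if the points are local minimizers. Then, in addition to (4.1)–(4.4),*
$$p^+\perp\lambda^\oplus|_{O^\oplus},\qquad p^-\perp\lambda^\ominus|_{O^\ominus}.$$
*If $\|y_d\|_\infty<1$ and $\|y_T\|_\infty<1$, the limit is M-stationary.*

*Proof.* Local minimizers satisfy (4.24) by Lemma 4. Pass to a subsequence with $e_k(Q_n)\ge-C$. By symmetry it suffices to treat the upper obstacle.

Call $\xi\in\Sigma$ *exceptional* if $\int_{U_1}q_nb_n''(y_n)z_n^2\to\infty$ for every open neighbourhood $U_1\subset U_\xi$ of $\xi$. Suppose that there are $k$ distinct exceptional points $\xi_i$. Choose cutoffs $\chi_i$ at $\xi_i$ with disjoint supports in $U_{\xi_i}$, and form the directions $h_n^i$ of (4.12). They are bounded in $L^2(\Omega_T)$, and Lemma 5 gives
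$$Q_n(h_n^i)\le C-c\int_{\{\chi_i=1\}}q_nb_n''(y_n)z_n^2\to-\infty.$$
Both the directions and their linearized states have disjoint supports. So the $h_n^i$ are orthogonal in $L^2(\Omega_T)$ and for $Q_n$. Hence $e_k(Q_n)\to-\infty$, a contradiction. There are thus fewer than $k$ exceptional points.

The measure $\lambda^\oplus$ has no atoms in $\{t>0\}$. Indeed, by (2.2) and Lemma 3,
$$\int_t^TP_{r-t}|\lambda_n^\oplus|(r)\,dr\le C.$$
An atom of modulus $\alpha$ at $(t_0,x_0)$ would give $\alpha K_{t_0-t}(x_0,x_0)\le C$ for all $t<t_0$, contradicting (1.1).

Let $\xi\in\Sigma$ be nonexceptional. Then (4.13) holds along a subsequence, and Lemmas 6 and 7 give a neighbourhood $U$ of $\xi$ with $q\perp\vartheta|_U$. By (4.9), $p^+\le Cq$ and $|\lambda^\oplus|\le C\vartheta$. Hence $p^+\perp\lambda^\oplus|_U$. This conclusion no longer involves the subsequence. Countably many such sets $U$ cover $\Sigma$ up to a $|\lambda^\oplus|$-null set.

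At points of $O^\oplus\setminus\Sigma$ with $y=1$, the definition of $\Sigma$ and (1.1) give $\Pi_\tau p^+\to0$ pointwise. Finally, $\lambda^\oplus$ vanishes on $\{y<1,\ t>0\}$, by the locally uniform convergence of $y_n$. Since $\Pi_\tau p^+$ is uniformly bounded and $\lambda^\oplus$ is finite, we conclude that $\int_{O^\oplus}\Pi_\tau p^+\,d|\lambda^\oplus|\to0$.

If both targets have supremum norm less than one, the complement of $O^\oplus$ is $\{t=0\}$. There $\Pi_\tau p^+=0$, and (4.5) follows. $\square$

**Corollary 1.** *Assume (H), (A) and (4.24). Then $u=0$ and $\mu^\oplus=1$ a.e. on $\{y=1\}\cap O^\oplus$, and $u=0$ and $\mu^\ominus=1$ a.e. on $\{y=-1\}\cap O^\ominus$. In particular, if $\|y_d\|_\infty,\|y_T\|_\infty<1$, then strict complementarity holds almost everywhere and the limit control acts only in the diffuse interface $\{|y|<1\}$.*

*Proof.* Almost everywhere on $\{y=1\}$ we have $\mu^\oplus=1+u$, so (4.2) gives $u\in\{0,-1\}$. Suppose that $S=\{y=1,\ u=-1\}\cap O^\oplus$ has positive measure. On $S$ we have $p=\nu_u$.

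Since $\Pi_\tau p^+\to p^+$ in $L^1(\Omega_T)$, Theorem 2 and Fatou's lemma show that the absolutely continuous part of $\lambda^\oplus$ vanishes on $S$. The measure $\lambda^\ominus$ vanishes near $S$. By (4.1), the absolutely continuous part of the measure $m=-\partial_tp-\Delta p$ therefore has density $\nu_u+\nu_d(1-y_d)>0$ a.e. on $S$. We show that this is impossible on a level set of $p$. For the Laplacian, the corresponding fact is proved in [2].

By the differentiation theorem for parabolic cylinders, there are a density point $\xi\in\Omega_T$ of $S$ and a number $m_0>0$ such that
$$|m-m_0\,dx\,dt|(D_r)=o(|D_r|),\qquad D_r=D_r(\xi).$$
Put $v=p-\nu_u$ and $a(r)=r^{-2}|D_r|^{-1}\int_{D_r}|v|$. In $D_r$, write $v$ as the backward heat potential of $m|_{D_r}$ plus a solution of the homogeneous equation. For fixed $1<\alpha<1+2/d$ this gives
$$\Big(|D_{r/2}|^{-1}\int_{D_{r/2}}|v|^\alpha\Big)^{1/\alpha}\le Cr^2(a(r)+1).$$
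Since $v=0$ on $S$, Hölder's inequality yields $a(r/2)\le o(1)(a(r)+1)$. Hence $a(2^{-j})\to0$. On the other hand, testing $m$ with a bump function rescaled to $D_r$ gives $m_0\le Ca(r)+o(1)$, a contradiction. The lower obstacle is symmetric. $\square$

**Remark 2.** The restriction to $O^\oplus$ and $O^\ominus$ enters the proof of Theorem 2 only through Lemma 5. If the target $y_d$ takes the values $\pm1$, the theorem applies for $t<T$ at contact points near which the target lies in the opposite phase. We do not know whether (4.5) also holds where the state and the target touch the same obstacle. Theorem 1 has no such restriction.

### 4.2 Two examples

Both examples satisfy (H), (A) and $\|y_d\|_\infty,\|y_T\|_\infty<1$.

**Example 1: without (4.24), M-stationarity can fail.** Let $\Omega$ be smooth, $\nu_T=\nu_d=\nu_u=1$, $y_0=1$ and $y_d=y_T=0$. We look for stationary points of the form
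$$y=1+\sigma^2a(t/\sigma),\qquad p=-u=1+\sigma w(t/\sigma).$$
As long as $\sigma|a|\le1$, the differential equations in (2.1) and (3.1) become
$$a'=-w+\sigma\big(a-\tfrac12(a^+)^2\big),\qquad w'=a^+-2+\sigma w(a^+-1)-\sigma^2a.$$
This locally Lipschitz system has the first integral
$$\mathcal H=2a-\tfrac12(a^+)^2-\tfrac12w^2+\sigma w\big(a-\tfrac12(a^+)^2\big)+\tfrac12\sigma^2a^2.$$
For $\sigma=0$, the solution starting at the origin is $a(s)=2-2\cos s$, $w(s)=-2\sin s$. It crosses $\{w=0\}$ transversally at $s=2\pi$.

For small $\sigma$, the solution starting at the origin therefore meets $\{w=0\}$ near the origin at a time $s(\sigma)$, which is continuous in $\sigma$ with $s(0)=2\pi$. Since $\mathcal H(\cdot,0)$ is strictly increasing near $0$, the meeting point is the origin. So the solution is periodic.

For large $n$ choose $\sigma_n\to0$ with $\sigma_ns(\sigma_n)=T/n$. Then $y(0)=1$ and $p(T)=y(T)=1$, so we have stationary points. Their limit is
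$$y=p=1,\qquad u=-1,\qquad\mu^\oplus=0,\qquad\lambda^\oplus=2\,dx\,dt.$$
Conditions (4.1)–(4.3) determine $p$ and $\lambda^\oplus$ in $\{t>0\}$. Hence the limit is not M-stationary, and the whole cylinder is biactive.

**Example 2: limits of strict local minimizers need not be Bouligand stationary.** Let $\Omega=(-\pi,\pi)$, $\nu_u=1$, $\nu_T=2$, and
$$y=y_0=1-\tfrac14(1-\cos x)^2,\qquad p=-u=y''+y=\tfrac18(5+3\cos2x),$$
$$y_T=y-\tfrac12p,\qquad y_d=y-\frac{9\cos2x-5}{8\nu_d}.$$
Then $0\le y\le1$, with $y=1$ only at $x=0$, and $\frac14\le p\le1$. Hence $\|y_T\|_\infty\le7/8$. Since $9\cos2x-5>0$ near $x=0$, we also have $\|y_d\|_\infty<1$ if $\nu_d$ is large.

Direct substitution shows that $(y,u,p)$ is stationary for every $\sigma$, with $V=0$ and $Q(h)\ge\|h\|^2$. It is also a strict local minimizer. Indeed, take $\theta=1$ in (3.4). As $d=1$, we have $\|\delta\|_\infty\le C\|h\|$, and so for fixed $\sigma$ and $\|h\|\to0$,
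$$\int|\rho|\le\sigma^{-2}\|\delta\|_\infty^2\,\big|\{y\ge1-\|\delta\|_\infty\}\big|=o(\|h\|^2).$$

Now let $y+\delta$ be the solution of (1.2) for the control $u+\theta$, where $\theta>0$ is constant, and let $\mu_\theta$ be its upper multiplier. Comparison gives $0\le\delta\le\theta(e^t-1)$. So the lower obstacle is inactive and
$$\partial_t\delta-\delta''-\delta=\theta-\mu_\theta.$$
Since $\delta(t,0)\le0$, Duhamel's formula and (1.1) give
$$\theta(e^t-1)\le C\int_0^t(t-s)^{-1/2}\|\mu_\theta(s)\|_{L^1(\Omega)}\,ds.$$
Integrating in $t$, we obtain $\int\mu_\theta\ge c\theta$. The computation leading to (3.4) now yields
$$J(y+\delta,u+\theta)-J(y,u)=-(p,\mu_\theta)+O(\theta^2)\le-\tfrac c4\theta+O(\theta^2).$$
Thus the limit has a direction of first-order descent for $(\mathcal P)$. In Theorem 2, M-stationarity therefore cannot be replaced by any condition that implies Bouligand stationarity.

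## References

[1] A. Alphonse, G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem, arXiv:2412.13029.

[2] L. Ambrosio, A. C. Ponce, R. Rodiac, Critical weak-$L^p$ differentiability of singular integrals, arXiv:1810.03924.

[3] V. Barbu, *Optimal Control of Variational Inequalities*, Pitman, 1984.

[4] S. Blomeyer, C. Christof, Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979.

[5] L. A. Caffarelli, The obstacle problem revisited, J. Fourier Anal. Appl. 4 (1998), 383–402.

[6] C. Christof, Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities, SIAM J. Control Optim. 57 (2019), 192–218.

[7] D. Cioranescu, F. Murat, A strange term coming from nowhere, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997, 45–93.

[8] P. Colli, M. H. Farshbaf-Shaker, J. Sprekels, A deep quench approach to the optimal control of an Allen–Cahn equation with dynamic boundary condition and double obstacle potentials, arXiv:1308.5617.

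[9] M. H. Farshbaf-Shaker, A penalty approach to optimal control of Allen–Cahn variational inequalities: MPEC-view, Numer. Funct. Anal. Optim. 33 (2012), 1321–1349.

[10] M. Fukushima, J.-S. Pang, Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, in *Ill-posed Variational Problems and Regularization Techniques*, Springer, 1999, 99–110.

[11] M. A. M. Guaraco, Min-max for phase transitions and the existence of embedded minimal hypersurfaces, J. Differential Geom. 108 (2018), 91–133.

[12] P. Gyrya, L. Saloff-Coste, *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*, Astérisque 336, 2011.

[13] F. Harder, G. Wachsmuth, Comparison of optimality systems for the optimal control of the obstacle problem, GAMM-Mitt. 40 (2018), 312–338.

[14] M. Hintermüller, I. Kopacka, A smooth penalty approach and a nonlinear multigrid algorithm for elliptic MPECs, Comput. Optim. Appl. 50 (2011), 111–145.

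[15] K. Ito, K. Kunisch, Optimal control of parabolic variational inequalities, J. Math. Pures Appl. 93 (2010), 329–360.

[16] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[17] P.-L. Lions, A.-S. Sznitman, Stochastic differential equations with reflecting boundary conditions, Comm. Pure Appl. Math. 37 (1984), 511–537.

[18] A.-T. Rauls, G. Wachsmuth, Generalized derivatives for the solution operator of the obstacle problem, arXiv:1806.05052.

[19] A. Schiela, D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints, ESAIM Math. Model. Numer. Anal. 47 (2013), 771–787.

[20] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, SIAM J. Optim. 11 (2001), 918–936.

[21] J. Simon, Compact sets in the space $L^p(0,T;B)$, Ann. Mat. Pura Appl. 146 (1987), 65–96.

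[22] G. Wachsmuth, Towards M-stationarity for optimal control of the obstacle problem with control constraints, SIAM J. Control Optim. 54 (2016), 964–986.
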